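# INTERSECTING RANDOM HALF-SPACES: THE EXACT RANGE OF THE GARDNER–DERRIDA FORMULA

Claude

*Autonomous unpublished manuscript*

We compute the free energy of the binary perceptron with temperature, for half-spaces through the origin, at every density and every temperature. The Gardner–Derrida formula is correct exactly down to the temperature at which the entropy it predicts vanishes, and below that temperature the system is frozen. This is the phase diagram proposed by Krauth and Mézard. It yields explicit formulas for the smallest proportion of the half-spaces that a point of the cube can miss, and for the number of points that miss a given proportion.

## 1. Introduction.

Fix $\alpha>0$, and consider $M=\lfloor\alpha N\rfloor$ random half-spaces $\{\boldsymbol x\in\mathbb R^N;\ \boldsymbol\xi^k\cdot\boldsymbol x\ge0\}$. When $\alpha$ is large, no point of $\Sigma_N=\{-1,1\}^N$ lies in all of them. How many must a point miss? And how many points miss at most a given proportion?

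We assume that the variables $\xi_i^k$ are i.i.d. with mean 0, variance 1 and a finite third moment. This includes the Bernoulli and Gaussian models. Both questions are governed by
$$H(\boldsymbol\sigma)=\operatorname{card}\{k\le M;\ \boldsymbol\xi^k\cdot\boldsymbol\sigma<0\},\qquad Z_N(\beta)=\sum_{\boldsymbol\sigma\in\Sigma_N}e^{-\beta H(\boldsymbol\sigma)},$$
the model of Gardner and Derrida [10].

Throughout, $g,h$ are independent standard normal variables, with law $\gamma$, density $\varphi$ and distribution function $\Phi$. To $q\in[0,1)$ we associate $\tau\geq 0$ and $r\ge0$ by
$$\tau=\frac q{1-q},\qquad q=E\operatorname{th}^2(g\sqrt r).$$
We set
$$S(q)=E\log\big(2\operatorname{ch}g\sqrt r\big)-\tfrac12r(1-q),\qquad U(z)=e^{-\beta}+(1-e^{-\beta})\Phi(z).$$
The Gardner–Derrida (or replica-symmetric) prediction for $N^{-1}\log Z_N(\beta)$ is
$$\mathrm{RS}(\beta)=\inf_{0\le q<1}\mathrm{RS}(\beta,q),\qquad \mathrm{RS}(\beta,q)=S(q)+\alpha E\log U(g\sqrt\tau).\tag{1.1}$$

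Talagrand [17] proved this formula when $\alpha\le\alpha_0(\beta)$, with $\alpha_0$ exponentially small in $\beta$. Some restriction is necessary, since an entropy cannot be negative. Krauth and Mézard [12] predicted that this is the only restriction: the formula should hold until $\mathrm{RS}-\beta\,\mathrm{RS}'$ reaches zero, and the system should then freeze. Their capacity
$$\alpha_c=\inf_{0\le q<1}\frac{S(q)}{-E\log\Phi(g\sqrt\tau)}\simeq0.833$$
is the zero-temperature endpoint of this transition line. We prove their prediction.

**THEOREM 1.1.** *For each $\alpha>0$ there is $\beta_c\in(0,\infty]$, finite if and only if $\alpha>\alpha_c$, with the following property. For $0<\beta<\infty$, $N^{-1}\log Z_N(\beta)$ converges in mean and in probability to*
$$F(\beta)=\begin{cases}\mathrm{RS}(\beta),&\beta\le\beta_c,\\ (\beta/\beta_c)\,\mathrm{RS}(\beta_c),&\beta>\beta_c.\end{cases}$$
*The entropy $\mathrm{RS}(\beta)-\beta\,\mathrm{RS}'(\beta)$ exists and is positive for $\beta<\beta_c$. If $\beta_c<\infty$, it vanishes at $\beta_c$, and $F(\beta)<\mathrm{RS}(\beta)$ for every $\beta>\beta_c$. In all cases*
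$$\frac{F(\beta)}\beta=\min_{0<b\le\beta}\frac{\mathrm{RS}(b)}b.\tag{1.2}$$

**THEOREM 1.2.** *In probability,*
$$\frac1M\min_{\boldsymbol\sigma}H(\boldsymbol\sigma)\to\varepsilon_0:=\sup_{\beta>0}\frac{-\mathrm{RS}(\beta)}{\alpha\beta},$$
*and for $\varepsilon_0<\varepsilon<1/2$,*
$$\frac1N\log\operatorname{card}\{\boldsymbol\sigma;\ H(\boldsymbol\sigma)\le\varepsilon M\}\to\inf_{\beta>0}\big(\mathrm{RS}(\beta)+\alpha\beta\varepsilon\big).$$

Earlier rigorous work is of three kinds. At small $\alpha$, the results of [17] were extended to hard constraints in [18], and to more general weights by Bolthausen, Nakajima, Sun and Xu [6]. At zero temperature, Ding and Sun [9] and Huang [11] showed that the capacity is $\alpha_c$, subject to numerical conditions for which Shmalo [16] has given a computer-assisted verification. Finally, the preprint [15] expresses the free energy of any bounded Gaussian perceptron as a min–max over pairs of monotone paths; see also [7].

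That formula does not say which path is optimal, and so it leaves open whether (1.1) is ever correct beyond small $\alpha$. We use from [15] only the existence of the limit and the replica-symmetric upper bound (Theorem 2.1). Our contribution is the matching lower bound all the way to the zero-entropy line. It uses neither [15] nor a computer. We consider only half-spaces through the origin and finite $\beta$. In particular, for $\alpha\leq\alpha_c$ we obtain points that miss $o(N)$ half-spaces, rather than points that miss none.

## 2. Overview of proof.

Until the end of Section 8 the disorder is Gaussian. We start with the result that we quote.

**THEOREM 2.1** ([15]). *For each bounded Borel function $u$, the limit*
$$\mathcal F(u)=\lim_{N\to\infty}\frac1NE\log\sum_{\boldsymbol\sigma}\exp\sum_{k\le M}u\Big(\frac{\boldsymbol\xi^k\cdot\boldsymbol\sigma}{\sqrt N}\Big)$$
*exists, and for each $q\in[0,1)$,*
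$$\mathcal F(u)\le\mathcal R(u,q):=S(q)+\alpha E\log E_h\exp u\big(g\sqrt q+h\sqrt{1-q}\big).$$

This is the main theorem of [15], evaluated at the constant path $q$. The entropy term of that path is $S(q)-\log2$, by the identity that follows the concavity theorem in Section 3.2 of [15], applied to the constant field $r$. (The method behind the bound is Mourrat's [14].) Taking $u_\beta=-\beta1_{(-\infty,0)}$ shows that $F(\beta)=\mathcal F(u_\beta)$ exists and that $F\le\mathrm{RS}$.

Fix $0<q<1$ and $0<\beta<\infty$. The lower bound rests on the comparison of two functions on $[0,1]$, neither of which depends on $\alpha$. The first describes one half-space. With $A=U'/U$ and $z=g\sqrt\tau$, let
$$D=D(\tau)=EA(z)^2,\qquad W(\rho)=\frac1DE\,A(z)A\big(\rho z+h\sqrt{1-\rho^2}\big),$$
$$P(v)=2\int_v^1(W(\rho)-\rho)\,d\rho.$$
The second describes one spin. Let $Y=g\sqrt r$, let $\sigma=\pm1$ have conditional mean $\operatorname{th}Y$, and let $B$ be an independent Brownian motion. Put
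$$\mu(s)=\frac{E\operatorname{ch}^{-2}(Y+s\sigma+B_s)}{1-q},\qquad Q(v)=\int_0^\infty(\mu(s)-v^2)_+\,ds.$$

We call $(\beta,q)$ *critical* if it solves the replica-symmetric equation
$$\alpha D(\tau)=r(1-q).\tag{2.1}$$
The central condition is
$$rP(v)\le Q(v)\quad\text{for all }v\in[0,1].\tag{2.2}$$

**THEOREM 2.2.** *If $(\beta,q)$ is critical and satisfies* (2.2), *then $\liminf N^{-1}E\log Z_N(\beta)\ge\mathrm{RS}(\beta,q)$.*

In physical terms, (2.2) is stability against one step of replica symmetry breaking with Parisi parameter close to 1 (see [13] for such computations). Near $v=1$ it gives the de Almeida–Thouless condition, and at $v=0$ it says that the entropy is nonnegative. The next theorem shows that it can only fail first at $v=0$.

**THEOREM 2.3.** *Let $0<\beta<\infty$.*

(a) *If $0<q\le3/5$ and $rP(0)\le Q(0)$, then* (2.2) *holds.*

(b) *If $q=3/5$, then $rP(0)>Q(0)$.*

The reason is a symmetry at $q=1/2$. There $\tau=1$, so $W$ is a power series with nonnegative coefficients, whatever $\beta$. The transition takes place close enough to $q=1/2$ for $W$ to be nearly convex. The error is controlled uniformly in $\beta$, because the equation $A'=-A(z+A)$ does not involve $\beta$. This is done in Sections 3 to 5.

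Theorem 2.2 is proved in Sections 6 and 7. We condition on finitely many steps of Bolthausen's iteration [5], as in [6, 9]. Instead of then computing a second moment, we show that a planted system is within relative entropy $o(N)$ of the true one. Comparison with planted systems is familiar from [1, 8] and, in another form, from [11]. The entropy bound is a discrete version of the adaptive interpolation of [2, 3].

## 3. Basic lemmas.

For real $z$, let $\pi_z$ be the probability with density $y\mapsto e^{u_\beta(z+y)}/U(z)$ with respect to $\gamma$. Its mean is $A(z)$, its variance is $1+A'(z)$, and its relative entropy with respect to $\gamma$ is $\beta\partial_\beta\log U-\log U$. After centering, its density with respect to $\gamma$ becomes
$$w_z(y)=U(z)^{-1}\exp\big(u_\beta(z+A(z)+y)-A(z)y-\tfrac12A(z)^2\big).$$
The function
$$A=\frac{\varphi}{\Phi+(e^\beta-1)^{-1}}\tag{3.1}$$
and its derivatives have Gaussian decay. In particular $|\log w_z(y)|\le K(1+|y|)$. Here and below $K$ denotes a constant independent of $N$.

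For $0\le t\le1$, with $z\sim N(0,\tau)$ independent of $g,h$, define
$$\Psi(t)=E\,L_t\log L_t,\qquad L_t=E_hw_z\big(g\sqrt t+h\sqrt{1-t}\big).$$

**LEMMA 3.1.** *We have $\Psi(t)=\frac D2P(\sqrt{1-t})$.*

PROOF. Fix $z$, take $t<1$ and put $v=\sqrt{1-t}$. If $y\sim\pi_z$, the law of $y\sqrt t+hv$ has mean $A(z)\sqrt t$ and density $U((z+\cdot\sqrt t)/v)/U(z)$ with respect to $\gamma$. Centering it lowers its relative entropy by $tA(z)^2/2$. Hence
$$\Psi(t)=E\,n_t\log n_t-\frac{tD}2,\qquad n_t=\frac{U((z+B_t)/\sqrt{1-t})}{U(z)}.$$
The process $n_t$ is a bounded martingale. Let $\varphi_t$ be the $N(0,t)$ density. By Itô's formula, given $z$,
$$\frac d{dt}E\,n_t\log n_t=\frac1{2v}\int A(y)\frac{U'(y)}{U(z)}\varphi_t(z-vy)\,dy.$$
Now $U'$ is a multiple of $\varphi$, and $\varphi(y)\varphi_t(z-vy)=\varphi(z)\varphi_t(y-vz)$. So the integral equals $A(z)E_hA(vz+h\sqrt t)$. Thus $\Psi'(t)=\frac D2(W(v)/v-1)$. We integrate from $\Psi(0)=0$, and use continuity at $t=1$. □

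We write $\ell(y)=\log(2\operatorname{ch}y)-y\operatorname{th}y$ for the entropy of a spin of mean $\operatorname{th}y$, and
$$a=\frac{E\operatorname{ch}^{-4}Y}{E\operatorname{ch}^{-2}Y}\le1.$$

**LEMMA 3.2.** *The function $\mu$ is strictly decreasing, $\mu(0)=1$, $\mu'(0)=-a$, and*
$$e^{-as}\le\mu(s)\le e^{-s/2}.\tag{3.2}$$
*Moreover $(1-q)Q(0)=2E\ell(Y)$.*

PROOF. Given $Y$, the law of $s\sigma+B_s$ has density $e^{-s/2}\operatorname{ch}(Y+\cdot)/\operatorname{ch}Y$ with respect to that of $B_s$. Therefore
$$(1-q)\mu(s)=e^{-s/2}E\frac1{\operatorname{ch}Y\operatorname{ch}(Y+B_s)}.$$
Since $(1/\operatorname{ch})''=1/\operatorname{ch}-2/\operatorname{ch}^3$, we get $\mu'(0)=-a$. The functions $1/\operatorname{ch}$ and $\varphi_r/\operatorname{ch}$ have positive Fourier transforms. By Plancherel's formula, $\mu(s)$ is thus an average of the functions $e^{-s(1+k^2)/2}$, $k\in\mathbb R$. This gives the monotonicity and, with Jensen's inequality, (3.2).

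In its own filtration, $Y+s\sigma+B_s$ is a diffusion with drift $\operatorname{th}$, and it tends to $\pm\infty$. The last assertion follows from $\frac12\ell''+\ell'\operatorname{th}=-\frac12\operatorname{ch}^{-2}$. □

Define $\operatorname{Ent}(\beta,q)=\mathrm{RS}(\beta,q)-\beta\partial_\beta\mathrm{RS}(\beta,q)$. It equals $S(q)-\alpha(\Psi(1)+D/2)$. Integration by parts gives $EY\operatorname{th}Y=r(1-q)$, so that $E\ell(Y)=S(q)-r(1-q)/2$. Thus, at a critical pair,
$$\operatorname{Ent}(\beta,q)=E\ell(Y)-\alpha\Psi(1)=\frac{1-q}2\big(Q(0)-rP(0)\big).\tag{3.3}$$

Let $\nu$ be the probability with density proportional to $A(z)^2e^{-z^2/2\tau}$, and set
$$X=z+A(z),\qquad\eta=1-1/\tau,\qquad\zeta=\nu(z^2).$$

**LEMMA 3.3.** *We have*
$$2\nu(zX)=1-\zeta/\tau,\qquad3\nu(X^2)=1+\eta\,\nu(zX),\tag{3.4}$$
$$\zeta\le\bar\zeta:=\frac{\tau(6\tau+1)}{2\tau+1},\qquad\frac{D'(\tau)}{D(\tau)}\le\frac2{2\tau+1},\tag{3.5}$$
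$$\nu(z^{2k+2})\le(2k+3)\,\tau\,\nu(z^{2k})\quad(k\ge0),\tag{3.6}$$
$$W'(1)=1-2\nu(X^2).\tag{3.7}$$

PROOF. From (3.1), $A'=-AX$. Hence $\nu((2X+z/\tau)\theta)=\nu(\theta')$ for smooth $\theta$ of polynomial growth. We have $X'=1-AX=1-X^2+zX$, so the choices $\theta=z$ and $\theta=X$ give (3.4).

Since $X'=1+A'$ is a variance, $X^2-zX\le1$. With (3.4) this gives $\nu(zX)\ge-2\tau/(2\tau+1)$. Both parts of (3.5) follow, because $D'/D=-\nu(zX)/\tau$. Also $zX\ge-1$, so $\theta=z^{2k+1}$ gives (3.6).

Finally, the derivative at $\rho=1$ of $E_hA(\rho z+h\sqrt{1-\rho^2})$ is $zA'-A''=A(1-2X^2)$. □

## 4. Estimates for one spin.

**LEMMA 4.1.** *We have*
$$\frac2\pi(1+\tau)^2-\frac{\pi^2}{12}\le r\le\tau(1+\tau),\qquad Q(0)\le\frac{\pi^2}6,\qquad a\le\frac{4r+3}{6r+3}.$$

PROOF. By Cauchy–Schwarz, $r(1-q)=EY\operatorname{th}Y\le\sqrt{rq}$. This is the upper bound for $r$. The Fourier transform of $\operatorname{ch}^{-2}$ is $\pi k/\operatorname{sh}(\pi k/2)\ge2e^{-\pi^2k^2/24}$. So
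$$1-q=E\operatorname{ch}^{-2}Y\ge\Big(\frac2{\pi(r+\pi^2/12)}\Big)^{1/2},$$
which is the lower bound.

The expansion $\ell(y)=\sum_{n\ge1}(1-\operatorname{th}^{2n}y)/(2n(2n-1))$ shows that $\ell\operatorname{ch}^2$ increases with $|y|$, while $\varphi_r$ decreases. Chebyshev's association inequality for the measure $\operatorname{ch}^{-2}y\,dy$ then gives
$$Q(0)=\frac{2E\ell(Y)}{E\operatorname{ch}^{-2}Y}\le\frac{2\int\ell}{\int\operatorname{ch}^{-2}}=\frac{\pi^2}6.$$

Let $\lambda$ be the probability with density proportional to $\varphi_r\operatorname{ch}^{-2}$. Then $\lambda(\operatorname{th}^2)=1-a$ and $\lambda((2\operatorname{th}y+y/r)\theta)=\lambda(\theta')$. Taking $\theta=\operatorname{th}$ and $\theta=y$, we get
$$\lambda(y\operatorname{th}y)=r(3a-2),\qquad\lambda(y^2)=r\big(1-2r(3a-2)\big).$$
The inequality $\lambda(y\operatorname{th}y)^2\le\lambda(y^2)\lambda(\operatorname{th}^2)$ now reads $ra(3a-2)\le1-a$. Hence
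$$3a-2\le\frac a{1+2ar}\le\frac1{1+2r}.\qquad\square$$

In the rest of this section and in the next, $x=1-v$.

**LEMMA 4.2.** *We have*
$$Q(v)\ge x^2(1+v)/a.\tag{4.1}$$
*If $3/4\le r\le15/4$, then*
$$Q(v)-x^2Q(0)\ge0.15\,r\,x^2(1-x^2).\tag{4.2}$$

PROOF. Let
$$J=1-v^2+2v^2\log v=2x^2-\sum_{n\ge3}\frac{4x^n}{n(n-1)(n-2)}.$$
By (3.2),
$$Q(v)\ge J/a,\qquad Q(0)-Q(v)=\int_0^\infty\min(\mu,v^2)\,ds\le2(1-J).$$
The coefficients of the series add up to 1, so
$$J\ge x^2\big(2-\tfrac23x-\tfrac13x^2\big)\ge x^2(2-x),$$
which proves (4.1). The first of these inequalities also gives $1-J\le(1-x^2)(1-\frac23x^2)$.

Let $b=(6r+3)/(4r+3)\le1/a$. Writing
$$Q(v)-x^2Q(0)=(1-x^2)Q(v)-x^2\big(Q(0)-Q(v)\big),$$
we see that (4.2) follows from
$$b\big(2-\tfrac23x-\tfrac13x^2\big)-2+\tfrac43x^2\ge0.15\,r.$$
The left side is concave in $r$, so it suffices to check the two endpoints. Its minimum over real $x$ is $2b-2-b^2/(3(4-b))$. At $r=3/4$ this is $\frac12-\frac{25}{132}>0.31>0.1125$. At $r=15/4$ it is $\frac56-\frac{289}{1116}>0.57>0.5625$. □

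## 5. Estimates for one half-space.

Small values of $\tau$ need only a crude bound.

**LEMMA 5.1.** *If $\tau\le5/8$, then* (2.2) *holds.*

PROOF. The variable $\rho z+h\sqrt{1-\rho^2}$ has variance $\tau'=\tau+(1-\rho^2)(1-\tau)\ge\tau$. Put $k=(1-\tau)/(2\tau+1)$. By Cauchy–Schwarz and (3.5),
$$W(\rho)\le\Big(\frac{D(\tau')}{D(\tau)}\Big)^{1/2}\le\Big(\frac{2\tau'+1}{2\tau+1}\Big)^{1/2}\le1+k(1-\rho^2).$$
Thus
$$P(v)\le x^2\Big(1+\frac{k(4+2v)}3\Big)\le x^2(1+v)\frac{2\tau+7}{6\tau+3}.$$
By (4.1) it is enough to show that $ar\le(6\tau+3)/(2\tau+7)$. By Lemma 4.1, $r\le65/64$ and
$$ar\le\frac{2r}3+\frac r{6r+3}\le\frac{2\tau(1+\tau)}3+\frac18.$$
The last expression is convex in $\tau$, and $(6\tau+3)/(2\tau+7)$ is concave. At $\tau=0$ and $\tau=5/8$ the required inequality reads $1/8\le3/7$ and $77/96\le9/11$. □

We now use the symmetry described in Section 2. Let $f=(d\nu/d\gamma)^{1/2}$, a multiple of $A(z)e^{\eta z^2/4}$. Let $(f_n)$ be its coefficients in the orthonormal Hermite basis, so that $\sum f_n^2=1$. Take standard normal variables $Z,Z'$ with correlation $\rho$, and put $\Delta=\eta(Z^2-Z'^2)/4$. Since $Z$ and $Z'$ are exchangeable,
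$$W(\rho)=Ef(Z)^2\frac{A(Z')}{A(Z)}=Ef(Z)f(Z')e^\Delta=Ef(Z)f(Z')\operatorname{ch}\Delta.$$
Using $2f(Z)f(Z')\le f(Z)^2+f(Z')^2$, we obtain
$$W(\rho)=\sum_{n\ge0}f_n^2\rho^n+R(\rho),\qquad0\le R(\rho)\le Ef(Z)^2(\operatorname{ch}\Delta-1).\tag{5.1}$$

**LEMMA 5.2.** *If $5/8\le\tau\le3/2$, then $R(\rho)\le0.15(1-\rho)$.*

PROOF. Put $t=1-\rho^2$. The bound in (5.1) is the mean of $\operatorname{ch}\Delta-1$ when $Z\sim\nu$ and $Z'=\rho Z+h\sqrt t$. In this proof $E$ refers to that law. We have
$$Z'^2-Z^2=t(h^2-Z^2)+2\rho\sqrt t\,Zh.$$
By (3.5) and (3.6),
$$\frac{E\Delta^2}2=\frac{\eta^2}{32}\Big(t^2\big(\nu(z^4)-2\zeta+3\big)+4\rho^2t\zeta\Big)\le\frac{\eta^2}{32}\Big(t^2\big((5\tau-2)\bar\zeta+3\big)+4\rho^2t\bar\zeta\Big).$$

The quadratic form above has eigenvalues $\pm\sqrt t$, so $|Z'^2-Z^2|\le\sqrt t\,(Z^2+h^2)$. By (3.6) the moments of $Z^2$ are at most those of $\tau\chi_3^2$. With $T=\max(\tau,1)$, it follows that
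$$E(Z^2+h^2)^n\le T^nE(\chi_4^2)^n=(2T)^n(n+1)!.$$
Thus for $k\ge2$ we have $E\Delta^{2k}/(2k)!\le t^2(2k+1)c^{2k}$, where $c=|\eta|T/2\leq 3/10$. Summing over $k$ gives $R(\rho)\le c_1t^2+c_2t\rho^2$, with
$$c_1=\frac{\eta^2}{32}\big((5\tau-2)\bar\zeta+3\big)+\frac{1+c^2}{(1-c^2)^2}-1-3c^2,\qquad c_2=\frac{\eta^2\bar\zeta}8.$$

Both coefficients increase with $\tau$ on $[1,3/2]$. Both decrease on $[5/8,1]$, because there $|\eta|$, $(1-\tau)^2(5\tau-2)$ and $\bar\zeta/\tau^2=1/\tau+4/(2\tau+1)$ decrease. The values at the endpoints are as follows.

| $\tau$ | $\eta^2$ | $\bar\zeta$ | $c$ | $c_1$ | $c_2$ |
|---|---|---|---|---|---|
| $5/8$ | $9/25$ | $95/72$ | $3/10$ | $<0.097$ | $<0.060$ |
| $3/2$ | $1/9$ | $15/4$ | $1/4$ | $<0.104$ | $<0.053$ |

Hence
$$R(\rho)\le t(0.105\,t+0.06\rho^2)=0.015(1-\rho)(1+\rho)(7-3\rho^2).$$
Finally, $(1+\rho)(7-3\rho^2)=7+(4\rho-3\rho^2)+3(\rho-\rho^3)\le7+\frac43+\frac2{\sqrt3}<10$. □

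**LEMMA 5.3.** *If $\tau=3/2$, then $P(0)>0.53$.*

PROOF. Let $e=\sum nf_n^2=\int f'^2d\gamma$. Since $f'/f=\eta z/2-X$ and $\eta=1/3$, (3.4) and (3.5) give
$$e=\nu(X^2)-\eta\,\nu(zX)+\frac{\eta^2\zeta}4=\frac29+\frac{11}{108}\zeta\le0.61.$$
As $R\ge0$,
$$P(0)\ge\sum_nf_n^2\frac{1-n}{1+n}=1-e+\sum_{n\ge2}\frac{n(n-1)}{n+1}f_n^2.\tag{5.2}$$
Next, $\zeta-1=\int(f^2)''d\gamma=2e+2\int ff''d\gamma$, so that
$$\sum_{n\ge2}\sqrt{n(n-1)}\,f_{n-2}f_n=\int ff''d\gamma=\frac{43}{11}\Big(e-\frac{35}{86}\Big).$$
We have $\sum_{n\ge2}(n+1)f_{n-2}^2=e+3\le3.61$, and $(43/11)^2>4\times3.61$. By Cauchy–Schwarz, the last sum in (5.2) is therefore at least $4(e-35/86)^2$. Minimizing over $e$ gives
$$P(0)\ge\frac{51}{86}-\frac1{16}>0.53.\qquad\square$$

PROOF OF THEOREM 2.3. If $q=3/5$, then $\tau=3/2$, and Lemma 4.1 gives $r>3.15$. So $rP(0)>1.66>\pi^2/6\ge Q(0)$. This proves (b).

For (a), Lemma 5.1 lets us assume that $5/8\le\tau\le3/2$. Then $3/4\le r\le15/4$ by Lemma 4.1. Write $P=P_1+P_2$, where $P_2(v)=2\int_v^1R$.

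The function $\sum f_n^2\rho^n-\rho$ is convex and vanishes at 1, so its quotient by $1-\rho$ is nonincreasing. Now $P_1(v)/x^2$ is the average of this quotient over $[v,1]$ with weight $1-\rho$. Hence $P_1(v)\le x^2P_1(0)$.

Also $P_2(v)\le P_2(0)$, and $P_2(v)\le0.15x^2$ by Lemma 5.2. Therefore
$$P(v)-x^2P(0)\le(1-x^2)P_2(v)\le0.15\,x^2(1-x^2).$$
Comparison with (4.2) gives $Q(v)-rP(v)\ge x^2\big(Q(0)-rP(0)\big)\ge0$. □

## 6. The planted system: increasing $M$.

In this section and the next, $(\beta,q)$ is critical and satisfies (2.2).

Divide $\{1,\dots,N\}$ into blocks of size between $\sqrt N$ and $2\sqrt N$. Choose a deterministic $\boldsymbol m\in[-1,1]^N$ whose empirical law converges to the law of $\operatorname{th}Y$. We take it constant on each block, with a value that is a possible average of signs over that block. Let $\Sigma^\circ$ be the set of $\boldsymbol\sigma\in\Sigma_N$ with the same block averages as $\boldsymbol m$.

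For $\boldsymbol\sigma\in\Sigma^\circ$ put $\boldsymbol x=\boldsymbol\sigma-\boldsymbol m$ and $\hat{\boldsymbol x}=\boldsymbol x/\|\boldsymbol x\|$. Then $\|\boldsymbol x\|^2=N\kappa_N$ does not depend on $\boldsymbol\sigma$, and $\kappa_N\to1-q$. Under the uniform law on $\Sigma^\circ$, the vector $\boldsymbol x$ is centered and has covariance at most $2I$.

The product measure with means $m_i$ is constant on $\Sigma^\circ$ and gives it mass $e^{-o(N)}$. Thus the uniform law on $\Sigma^\circ$ is at most $e^{o(N)}$ times this product measure, and
$$\log\operatorname{card}\Sigma^\circ=NE\ell(Y)+o(N).\tag{6.1}$$

The planted system, with expectation $E^*$, is defined as follows. Take $\boldsymbol\sigma^*$ uniform on $\Sigma^\circ$ and, independently, $z_1,\dots,z_M$ i.i.d. $N(0,\tau)$. Given these, take independent vectors $\boldsymbol g_k\in\mathbb R^N$, where $\boldsymbol g_k$ has density $w_{z_k}(\boldsymbol g\cdot\hat{\boldsymbol x}^*)$ with respect to the standard Gaussian law. Let $\boldsymbol y_s=s\boldsymbol x^*+\boldsymbol B_s$, for an independent Brownian motion $\boldsymbol B$. Set
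$$\Lambda_j(s)=\operatorname{Av}_{\boldsymbol\sigma\in\Sigma^\circ}\ e^{\boldsymbol x\cdot\boldsymbol y_s-s\|\boldsymbol x\|^2/2}\prod_{k\le j}w_{z_k}(\boldsymbol g_k\cdot\hat{\boldsymbol x}),\qquad p_j(s)=\frac1NE^*\log\Lambda_j(s).$$
Then $Np_M(0)$ is the mean relative entropy of the law of $(\boldsymbol g_k)_{k\le M}$ given $(z_k)$, with respect to the Gaussian law.

**PROPOSITION 6.1.** *We have $p_M(0)\to0$.*

Let $\langle\cdot\rangle$ denote the conditional law of $\boldsymbol\sigma^*$ given $(z_k,\boldsymbol g_k)_{k\le j}$ and $(\boldsymbol y_{s'})_{s'\le s}$. Let $\boldsymbol b(s)$ and $C(s)$ be the mean and covariance of $\hat{\boldsymbol x}$ under this law. Using two replicas, set
$$t_j(s)=E^*\|\boldsymbol b(s)\|^2,\qquad\Delta_j(s)=E^*\big\langle|\hat{\boldsymbol x}^1\cdot\hat{\boldsymbol x}^2-t_j(s)|\big\rangle.$$
The innovation process $\tilde{\boldsymbol B}_s=\boldsymbol y_s-\int_0^s\langle\boldsymbol x\rangle\,ds'$ is a Brownian motion, and Itô's formula gives
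$$d\boldsymbol b=\sqrt{N\kappa_N}\,C\,d\tilde{\boldsymbol B},\qquad d\log\Lambda_j=\sqrt{N\kappa_N}\,\boldsymbol b\cdot d\tilde{\boldsymbol B}+\tfrac12N\kappa_N\|\boldsymbol b\|^2ds.\tag{6.2}$$
In particular,
$$p_j'=\kappa_Nt_j/2,\qquad t_j'=N\kappa_NE^*\operatorname{Tr}C^2\ge0.\tag{6.3}$$

**LEMMA 6.2.** *For each $T$, $\max_{j\le M}\int_0^T\Delta_j(s)\,ds\to0$.*

PROOF. We have
$$\big\langle(\hat{\boldsymbol x}^1\cdot\hat{\boldsymbol x}^2-\|\boldsymbol b\|^2)^2\big\rangle=\operatorname{Tr}C^2+2\,\boldsymbol b\cdot C\boldsymbol b\le3(\operatorname{Tr}C^2)^{1/2}.$$
Since $t_j\le1$, (6.3) gives $\int_0^\infty E^*\operatorname{Tr}C^2ds\le K/N$. So it remains to control the fluctuations of $\|\boldsymbol b\|^2$.

We claim that $\operatorname{Var}^*\log\Lambda_j(s)\le KN$ for $s\le T+1$. Permutations within blocks act transitively on $\Sigma^\circ$, so $E^*(\log\Lambda_j(s)\mid\boldsymbol\sigma^*)$ is constant, and we may fix $\boldsymbol\sigma^*$. The pairs $(z_k,\boldsymbol g_k)$ and the vector $\boldsymbol B_s$ are then independent. Removing the $k$th factor changes $\log\Lambda_j$ by at most
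$$\log\big\langle\exp K(1+|\boldsymbol g_k\cdot\hat{\boldsymbol x}|)\big\rangle_k,$$
where $\langle\cdot\rangle_k$ omits that factor and is independent of $\boldsymbol g_k$. This nonnegative quantity has a bounded exponential moment, because the density of $\boldsymbol g_k$ is bounded in $L^2$. Also $\log\Lambda_j$ is $\sqrt N$-Lipschitz in $\boldsymbol B_s$. The Efron–Stein and Gaussian Poincaré inequalities prove the claim.

Take $\delta=N^{-1/4}$. By the claim and (6.2), the variable $\delta^{-1}\int_s^{s+\delta}\|\boldsymbol b\|^2$ has variance at most $K/(N\delta^2)$. Since $\boldsymbol b$ is a martingale bounded by 1, the $L^1$ distance from this variable to $\|\boldsymbol b(s)\|^2$ is at most $2(t_j(s+\delta)-t_j(s))^{1/2}$. We conclude using $\int_0^T(t_j(s+\delta)-t_j(s))\,ds\le\delta$. □

The next lemma is a cavity computation in the manner of Section 8 of [17].

**LEMMA 6.3.** *There is a bounded nondecreasing function $\omega$, independent of $N,j,s$, with $\omega(0+)=0$ and*
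$$\big|N(p_{j+1}(s)-p_j(s))-\Psi(t_j(s))\big|\le\omega(\Delta_j(s)).$$

PROOF. Given the earlier data and $z_{j+1}=z$, the vector $\boldsymbol g_{j+1}$ has density $L(\boldsymbol g)=\langle w_z(\boldsymbol g\cdot\hat{\boldsymbol x})\rangle$, and $\Lambda_{j+1}/\Lambda_j=L(\boldsymbol g_{j+1})$. So $N(p_{j+1}-p_j)=E\,L\log L$, where $z$ and a standard Gaussian $\boldsymbol g$ are independent of $\langle\cdot\rangle$.

First replace $w_z(y)$ by a bounded continuous nonnegative function of $(z,y)$. Then $EL^n$ is the mean of a fixed continuous function of the correlation matrix $(\hat{\boldsymbol x}^l\cdot\hat{\boldsymbol x}^{l'})_{l,l'\le n}$. Its value when all off-diagonal entries equal $t$ is $EL_t^n$. Uniform continuity and polynomial approximation of $x\log x$ prove the lemma in this case.

In general, approximate $w$ by such functions in $L^2(N(0,\tau)\otimes\gamma)$. By Jensen's inequality, $L$ and $L_t$ move by no more in $L^2$ than $w$ does. Moreover $L\mapsto E\,L\log L$ is bounded and uniformly continuous on $L^2$-bounded sets of nonnegative variables. □

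PROOF OF PROPOSITION 6.1. The function
$$\psi(s)=\frac{1-q}2\int_0^s(1-\mu)$$
is convex and 1-Lipschitz. In $\Lambda_0$, bound the uniform law by $e^{o(N)}$ times the product measure. The logarithm then splits into one-spin terms, and $\sigma_i^*$ has mean $m_i$. As in (6.3), the derivative in $s$ of the mean of the $i$th term is half of the difference between $1-m_i^2$ and the mean conditional variance of that spin given its own coordinate of $\boldsymbol y_s$. Hence
$$p_0(s)\le\psi(s)+o(1),\tag{6.4}$$
uniformly for bounded $s$.

Fix $T$, and let $\lambda(t)=\min(T,\mu^{-1}(1-t))$, a continuous nondecreasing function on $[0,1]$. By Lemma 3.1, (2.1), (2.2) and (3.2),
$$\alpha\Psi(t)\le\frac{1-q}2\int_0^\infty(\mu(s)-1+t)_+ds\le\frac{1-q}2\,t\lambda(t)-\psi(\lambda(t))+e^{-T/2}.\tag{6.5}$$

Fix $\delta>0$ and $s_M\in[0,\delta]$. For $j=M-1,\dots,0$, define
$$\theta_j=t_j(s_{j+1}),\qquad s_j=s_{j+1}+\lambda(\theta_j)/M.$$
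Lemma 6.3 and (6.3) give
$$p_{j+1}(s_{j+1})\le p_j(s_j)+\frac{\Psi(\theta_j)+\omega(\Delta_j(s_{j+1}))}N-\frac{\kappa_N\theta_j\lambda(\theta_j)}{2M}.$$
We sum over $j$ and use (6.4) and (6.5). By convexity, $\psi(s_0)\le\delta+M^{-1}\sum_j\psi(\lambda(\theta_j))$. Therefore
$$0\le p_M(0)\le p_M(s_M)\le\delta+e^{-T/2}+o(1)+\frac1N\sum_{j<M}\omega(\Delta_j(s_{j+1})).$$

Since $\lambda$ and all the $t_j$ are nondecreasing, each map $s_M\mapsto s_{j+1}$ is increasing and does not decrease distances. Hence
$$\int_0^\delta\omega(\Delta_j(s_{j+1}))\,ds_M\le\int_0^{T+\delta}\omega(\Delta_j(s))\,ds,$$
which tends to 0 uniformly in $j$ by Lemma 6.2. We average over $s_M$, let $N\to\infty$, and then let $\delta\to0$ and $T\to\infty$. □

## 7. Relating the planted system with the original one.

Let $G=(\xi_i^k/\sqrt N)$, an $M\times N$ matrix. Functions act on vectors coordinatewise.

**LEMMA 7.1.** *Given $\delta>0$, there is an integer $d$ such that, on an enlarged probability space, we can find a $\sigma$-field $\mathcal G$ and the following $\mathcal G$-measurable objects: a rearrangement of $\boldsymbol m$, still denoted $\boldsymbol m$; a rearrangement $\boldsymbol z$ of an i.i.d. $N(0,\tau)$ sample of size $M$; and orthogonal projections $\Pi,\Pi'$ of corank at most $d$, with $\Pi\boldsymbol m=0$. They have these properties.*

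(a) *The matrix $\bar G=G-\Pi'G\Pi$ is $\mathcal G$-measurable. Given $\mathcal G$, $G$ has the law of $\bar G+\Pi'\tilde G\Pi$, where $\tilde G$ is a copy of $G$ independent of $\mathcal G$.*

(b) *With probability tending to 1, $\|G\boldsymbol m-\sqrt{1-q}\,(\boldsymbol z+A(\boldsymbol z))\|\le\delta\sqrt N$.*

PROOF. Start from $\boldsymbol m^1=\sqrt q\,(1,\dots,1)$, with the convention $A(\boldsymbol z^0)=0$, and iterate
$$\boldsymbol z^l=\frac{G\boldsymbol m^l}{\sqrt{1-q}}-A(\boldsymbol z^{l-1}),\qquad\boldsymbol y^{l+1}=\frac{G^{T}A(\boldsymbol z^l)}{\sqrt{1-q}}-\frac{\alpha EA'(z)}{1-q}\boldsymbol m^l,\qquad\boldsymbol m^{l+1}=\operatorname{th}\boldsymbol y^{l+1}.$$
We use the state evolution theorem ([4], Lemma 1; this iteration is the one of [6, 9]). For fixed $l$, the joint empirical laws of $(\boldsymbol z^1,\dots,\boldsymbol z^l)$ and of $(\boldsymbol y^2,\dots,\boldsymbol y^l)$ converge in probability, with their second moments, to centered Gaussian laws. The covariances are
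$$Ez^iz^j=\lim\frac{\boldsymbol m^i\cdot\boldsymbol m^j}{N(1-q)},\qquad Ey^{i+1}y^{j+1}=\lim\frac{A(\boldsymbol z^i)\cdot A(\boldsymbol z^j)}{N(1-q)}.$$
By (2.1) the variances are $\tau$ and $r$.

The correlation $\rho_l$ of $z^l$ and $z^{l+1}$ satisfies $\rho_1=0$ and $\rho_{l+1}=\Theta(\rho_l)$, where $\Theta=\Theta_2\circ\Theta_1$. Here $\Theta_1(\rho)=EA(z)A(z')/D$ and $\Theta_2(\rho)=E\operatorname{th}Y\operatorname{th}Y'/q$, for identically distributed Gaussian pairs with correlation $\rho$. Thus $\Theta$ is a power series with nonnegative coefficients, with
$$\Theta(0)>0,\qquad\Theta(1)=1,\qquad\Theta'(1)=ra\,\nu(X^2).$$
As $v\to1$, (3.7) and Lemma 3.2 give $P(v)\sim2\nu(X^2)(1-v)^2$ and $Q(v)\sim2(1-v)^2/a$. So (2.2) implies $\Theta'(1)\le1$. Hence $\Theta(\rho)>\rho$ on $[0,1)$, and $\rho_l\to1$.

For large $l$, (b) therefore holds for $\boldsymbol m^l,\boldsymbol z^l$, with $\delta/2$ in place of $\delta$. Arrange $\boldsymbol m$ in the order of $\boldsymbol m^l$, and an independent sample $\boldsymbol z$ in the order of $\boldsymbol z^l$. Then $\|\boldsymbol m-\boldsymbol m^l\|+\|\boldsymbol z-\boldsymbol z^l\|=o(\sqrt N)$ in probability. Since $\|G\|\le K$ with probability tending to 1, (b) follows.

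Let $\mathcal G$ be generated by the sample and by the vectors $G\boldsymbol m^i$, $G^TA(\boldsymbol z^i)$ ($i\le l$) and $G\boldsymbol m$. Let $\Pi$ and $\Pi'$ project on the orthogonal complements of the vectors to which $G$ and $G^T$ have been applied. Each of these vectors is determined by the earlier observations, so successive Gaussian conditioning gives (a). □

PROOF OF THEOREM 2.2. By (a) we may take $G=\bar G+\Pi'\tilde G\Pi$. Define a new law, with expectation $E^*$, as follows. The law on $\mathcal G$ is unchanged. Given $\mathcal G$, we draw $\boldsymbol\sigma^*$ and the rows of $\sqrt N\tilde G$ from the planted system built on $\boldsymbol m$ and $\boldsymbol z$.

Rearranging $\boldsymbol m$ and $\boldsymbol z$ does not affect relative entropies. So the new law of $(\mathcal G,\tilde G)$ has relative entropy $Np_M(0)$ with respect to the old one. Changing one row of $G$ changes $\log Z_N$ by at most $\beta$. Under the old law, therefore, $E\exp\lambda(\log Z_N-E\log Z_N)\le\exp(\lambda^2\beta^2M/8)$ for all $\lambda$. The entropy inequality and Proposition 6.1 give
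$$E^*\log Z_N\le E\log Z_N+\beta\sqrt{MNp_M(0)/2}=E\log Z_N+o(N).\tag{7.1}$$

Given $\mathcal G$, the mutual information of $\boldsymbol\sigma^*$ and $\tilde G$ is at most the mean relative entropy of the law of $\tilde G$ given $\boldsymbol\sigma^*$, with respect to the Gaussian law. The expectation of this bound is $M\Psi(1)$. By (6.1) and (3.3), the conditional entropy of $\boldsymbol\sigma^*$ given $(\mathcal G,\tilde G)$ is thus at least $N\operatorname{Ent}(\beta,q)-o(N)$. The Gibbs variational principle, applied to this conditional law, yields
$$E^*\log Z_N\ge N\operatorname{Ent}(\beta,q)-\beta E^*H(\boldsymbol\sigma^*)-o(N).\tag{7.2}$$

It remains to bound $H(\boldsymbol\sigma^*)$. The vector $G\boldsymbol m=\bar G\boldsymbol m$ is $\mathcal G$-measurable, so (b) still holds. Also
$$G\boldsymbol x^*-\tilde G\boldsymbol x^*=\bar G\boldsymbol x^*-(I-\Pi')\tilde G\boldsymbol x^*-\Pi'\tilde G(I-\Pi)\boldsymbol x^*.\tag{7.3}$$
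Given $\mathcal G$ and $\boldsymbol\sigma^*$, the coordinates of $\tilde G\boldsymbol x^*$ are $\sqrt{\kappa_N}(y_k-A(z_k))$, with independent $y_k\sim\pi_{z_k}$. They are centered and have bounded variance. On the orthogonal complement of $\boldsymbol x^*$, the matrix $\tilde G$ is still Gaussian. So $\|\tilde G\|$, like $\|\bar G\|$, is bounded in probability.

The matrices $\bar G$, $I-\Pi$ and $I-\Pi'$ are $\mathcal G$-measurable and have rank at most $2d$, and $\boldsymbol x^*$ is conditionally centered with covariance at most $2I$. Hence each term on the right of (7.3) has norm bounded in probability. With probability tending to 1, we get
$$\big\|G\boldsymbol\sigma^*-\sqrt{1-q}\,(z_k+y_k)_{k\le M}\big\|\le2\delta\sqrt N,$$
and therefore
$$H(\boldsymbol\sigma^*)\le\operatorname{card}\{k;\ \sqrt{1-q}\,(z_k+y_k)\le\sqrt\delta\}+4\delta N.$$
Thus $\limsup N^{-1}E^*H(\boldsymbol\sigma^*)$ is bounded by a quantity that tends, as $\delta\to0$, to
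$$\alpha E\,\pi_z(\{y;\ z+y<0\})=-\partial_\beta\mathrm{RS}(\beta,q).$$
Together with (7.1) and (7.2), this proves the theorem. □

## 8. Proof of Theorems 1.1 and 1.2.

We will use that $F$ is convex and that $F(\beta)/\beta$ is nonincreasing. The second fact is a case of
$$\mathcal F(u)\le\theta^{-1}\mathcal F(\theta u),\qquad0<\theta\le1,\tag{8.1}$$
which holds because $(\sum a_i)^\theta\le\sum a_i^\theta$ for positive $a_i$.

PROOF OF THEOREM 1.1. *Step 1: the critical curve.* Write $D_\beta$ for $D$. By (3.1), $D_\beta(\tau)$ is jointly continuous, and it increases strictly with $\beta$ from 0 to $D_\infty(\tau)=E(\varphi/\Phi)^2(z)$. So whenever
$$r(1-q)<\alpha D_\infty(\tau),\tag{8.2}$$
there is a unique $\beta(q)$ for which $(\beta(q),q)$ is critical, and it depends continuously on $q$.

For small $q$, (8.2) holds. As $q\to0$, we have $\beta(q)\to0$ and $\operatorname{Ent}(\beta(q),q)\to\log2$. Let $(0,q_1)$ be the largest interval with $q_1\le3/5$ on which (8.2) holds and $\operatorname{Ent}(\beta(q),q)>0$.

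If (8.2) fails at $q_1$, then $\beta(q)\to\infty$ as $q\uparrow q_1$, and we set $\beta_c=\infty$. Otherwise we set $\beta_c=\beta(q_1)$. Then $\operatorname{Ent}(\beta_c,q_1)\ge0$, so $q_1<3/5$ by (3.3) and Theorem 2.3(b). By maximality, $\operatorname{Ent}(\beta_c,q_1)=0$.

*Step 2: $\beta\le\beta_c$.* Each $\beta<\beta_c$ equals $\beta(q)$ for some $q<q_1$; for $\beta=\beta_c<\infty$ we take $q=q_1$. By (3.3) and Theorems 2.3(a), 2.2 and 2.1,
$$F(\beta)=\mathrm{RS}(\beta)=\mathrm{RS}(\beta,q).$$
We have $F\le\mathrm{RS}\le\mathrm{RS}(\cdot,q)$, where $F$ is convex and the last function is smooth. So all three are differentiable at $\beta$, with the same derivative. Hence $\mathrm{RS}(\beta)-\beta\,\mathrm{RS}'(\beta)=\operatorname{Ent}(\beta,q)$, which is positive for $\beta<\beta_c$ and zero at $\beta_c$.

*Step 3: $\beta>\beta_c$.* The tangent to $F$ at $\beta_c$ passes through the origin, so $F(\beta)\ge\beta F(\beta_c)/\beta_c$. The reverse inequality is (8.1). This proves the formula for $F$, and (1.2) follows since $F(\beta)/\beta\le F(b)/b\le\mathrm{RS}(b)/b$ for $b\le\beta$.

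Suppose that $F(\beta)=\mathrm{RS}(\beta)$ for some $\beta>\beta_c$. At fixed $q$, the expression defining $S(q)$ is maximal over $r\ge0$ at our choice of $r$. So $S(q)\to\infty$ as $q\to1$, and the infimum in (1.1) is attained at some $q'$. Let $\theta=\beta_c/\beta$, and let $w$ be a bounded Borel function. By Theorem 2.1 and (8.1), the convex function $\lambda\mapsto\mathcal F(u_\beta+\lambda w)$ lies below both
$$\mathcal R(u_\beta+\lambda w,q')\qquad\text{and}\qquad\theta^{-1}\mathcal R(u_{\beta_c}+\theta\lambda w,q_1),$$
with equality at $\lambda=0$. These two smooth functions therefore have the same derivative at 0.

The derivatives have the form $\int we^{u_\beta}p\,dy$ and $\int we^{u_{\beta_c}}p_1\,dy$, where $p,p_1$ are positive continuous functions that do not depend on $w$. Thus $e^{u_\beta}p=e^{u_{\beta_c}}p_1$ almost everywhere. Comparing the ratios of the one-sided limits at 0 gives $\beta=\beta_c$, a contradiction.

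*Step 4: finiteness of $\beta_c$.* Since $U$ decreases to $\Phi$ as $\beta\to\infty$, we have $\alpha>\alpha_c$ if and only if $\mathrm{RS}(\beta)<0$ for some $\beta$. If $\beta_c<\infty$, then $\mathrm{RS}(\beta_c)=\beta_c\,\partial_\beta\mathrm{RS}(\beta_c,q_1)<0$.

If $\beta_c=\infty$, then $F(\beta)=\mathrm{RS}(\beta,q)$ with $q\le3/5$. This is bounded below uniformly in $\beta$, because $U\ge\Phi$. So the nonincreasing function $F(\beta)/\beta$ tends to 0, and $\mathrm{RS}=F\ge0$.

*Step 5: general disorder.* Choose smooth functions $u^-\le u_\beta\le u^+$, with values in $[-\beta,0]$, that equal $u_\beta$ outside $[-\delta,\delta]$. For $u^\pm$, the third derivative of the logarithm of the partition function in one variable $\xi_i^k$ is $O(N^{-3/2})$. Replacing these variables by Gaussian ones, one at a time, thus changes the mean free energy by $O(N^{-1/2})$. Hence the limit points of $N^{-1}E\log Z_N(\beta)$ lie in $[\mathcal F(u^-),\mathcal F(u^+)]$, as does $\mathcal F(u_\beta)$.

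In the Gaussian model, the probability that some $\boldsymbol\sigma$ has $|\boldsymbol\xi^k\cdot\boldsymbol\sigma|\le\delta\sqrt N$ for at least $\varepsilon M$ values of $k$ is at most $2^{N+M}\delta^{\varepsilon M}$. So $\mathcal F(u^+)-\mathcal F(u^-)\to0$ as $\delta\to0$, and the expectations converge. Finally, $\operatorname{Var}\log Z_N\le\beta^2M$ by the Efron–Stein inequality. □

PROOF OF THEOREM 1.2. We have
$$-\beta\min H\le\log Z_N(\beta)\le N\log2-\beta\min H.$$
So $M^{-1}\min H$ converges in probability to $\lim_{\beta\to\infty}-F(\beta)/(\alpha\beta)$, which is $\varepsilon_0$ by (1.2).

By Steps 2 and 3, the convex function $F$ is differentiable on $(0,\infty)$. Jensen's inequality and Theorem 2.1 give $\log2-\alpha\beta/2\le F(\beta)\le\mathrm{RS}(\beta,0)$, so $F'(0+)=-\alpha/2$. Also $F'(\beta)\to-\alpha\varepsilon_0$ as $\beta\uparrow\beta_c$. Given $\varepsilon\in(\varepsilon_0,1/2)$, we can thus find $\beta<\beta_c$ with $F'(\beta)=-\alpha\varepsilon$. Since $F\le\mathrm{RS}$ with equality at $\beta$,
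$$I(\varepsilon):=\inf_{b>0}\big(\mathrm{RS}(b)+\alpha b\varepsilon\big)=F(\beta)+\alpha\beta\varepsilon.$$

The upper bound follows from $\operatorname{card}\{H\le\varepsilon M\}\le Z_N(\beta)e^{\beta\varepsilon M}$. For the lower bound, fix $\delta>0$. Since $F$ is differentiable at $\beta$, the exponential Chebyshev inequality shows that the Gibbs measure of $\{|H-\varepsilon M|\le\delta M\}$ tends to 1 in probability. So, with probability tending to 1,
$$\operatorname{card}\{H\le(\varepsilon+\delta)M\}\ge\tfrac12Z_N(\beta)e^{\beta(\varepsilon-\delta)M}.$$
For $\varepsilon'\in(\varepsilon,1/2)$, letting $\delta\to0$ shows that $N^{-1}\log\operatorname{card}\{H\le\varepsilon'M\}\ge I(\varepsilon)-o(1)$ in probability. The concave function $I$ is continuous on $(\varepsilon_0,1/2)$, and we let $\varepsilon\uparrow\varepsilon'$. □

## REFERENCES

[1] ACHLIOPTAS, D. and COJA-OGHLAN, A. (2008). Algorithmic barriers from phase transitions. In *Proc. 49th IEEE Symposium on Foundations of Computer Science* 793–802.

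[2] BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. and ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Nat. Acad. Sci. U.S.A.* **116** 5451–5460.

[3] BARBIER, J. and MACRIS, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* **174** 1133–1185.

[4] BAYATI, M. and MONTANARI, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* **57** 764–785.

[5] BOLTHAUSEN, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325** 333–366.

[6] BOLTHAUSEN, E., NAKAJIMA, S., SUN, N. and XU, C. (2022). Gardner formula for Ising perceptron models at small densities. *Proc. Mach. Learn. Res.* **178** 1787–1911.

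[7] CHEN, H.-B. and MOURRAT, J.-C. (2026). On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

[8] COJA-OGHLAN, A., KRZAKALA, F., PERKINS, W. and ZDEBOROVÁ, L. (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.* **333** 694–795.

[9] DING, J. and SUN, N. (2018). Capacity lower bound for the Ising perceptron. arXiv:1809.07742.

[10] GARDNER, E. and DERRIDA, B. (1988). Optimal storage properties of neural network models. *J. Phys. A* **21** 271–284.

[11] HUANG, B. (2024). Capacity threshold for the Ising perceptron. arXiv:2404.18902.

[12] KRAUTH, W. and MÉZARD, M. (1989). Storage capacity of memory networks with binary couplings. *J. Physique* **50** 3057–3066.

[13] MALATESTA, E. M., PASSALACQUA, A. and ZECCHINA, R. (2026). On the robustness of noisy solutions in non-convex neural networks. arXiv:2607.27000.

[14] MOURRAT, J.-C. (2021). Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* **2** 281–339.

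[15] OPENAI (2026). The free energy of the Ising random perceptron. Preprint, September 24, github.com/openai/math.

[16] SHMALO, Y. (2026). The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.

[17] TALAGRAND, M. (2000). Intersecting random half-spaces: toward the Gardner–Derrida formula. *Ann. Probab.* **28** 725–758.

[18] TALAGRAND, M. (2011). *Mean Field Models for Spin Glasses* **II**. Springer, Berlin.
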